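# The Least Dimension of Equation Reformulations for ℓ₁-Norm Minimization and Proximal Splitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu and Sun (2012) reduced the number of unknowns in an equation for the $\ell_1$-norm minimization problem from $2n$ to $n$. We ask how far such reductions can go. The known minimal lifting bounds apply to schemes that combine oracle answers linearly. We prove that an exact equation for minimizing a sum of $k\ge2$ convex functions on $\mathbb R^n$, accessed by proximal calls, needs $(k-1)n$ unknowns even when it is evaluated by a nonlinear, adaptive scheme with any finite number of calls. The scheme is assumed to be piecewise Lipschitz, or continuous with a monotone residual. Continuity alone permits a convergent scheme with one unknown. The bound is attained, and it extends to gradient terms and linear operators with a loss proportional to the number of matrix-vector products. For the $\ell_1$ problem with an $m\times n$ matrix, piecewise Lipschitz schemes using $O(1)$ products have least dimension $\min\{m,n\}+O(1)$. For monotone equations with locally bounded zeros, whose residual and solution map are continuous in the unknowns and the matrix, the least dimension is exactly $n-1$.

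## 1. Introduction

Our starting point is the problem

$$\min_x\ \tfrac12\|Ax-b\|^2+\rho\|x\|_1, \tag{1.1}$$

with $A\in\mathbb R^{m\times n}$, $0\ne b\in\mathbb R^m$ and $\rho>0$. Like many models in compressed sensing and image restoration, it is a case of

$$\min_{x\in\mathbb R^n}\ f(x)+\sum_{i=1}^k g_i(x)+\sum_{j=1}^l h_j(L_jx). \tag{1.2}$$

Here all functions are convex. One has access to the gradient of $f$, the proximal maps of the $g_i$ and $h_j$, and products with $L_j\in\mathbb R^{p_j\times n}$ and $L_j^T$.

A common approach is to rewrite the problem as an equation $G(z)=0$ in $\mathbb R^d$ and apply a fixed-point iteration or a projection method [1]. The dimension $d$ then governs the storage of the solver. Figueiredo et al. [2] wrote (1.1) as a quadratic program in $2n$ variables, and Xiao et al. [3] derived from it a nonsmooth equation with $d=2n$. Wu and Sun [4] lowered the dimension to $n$ by using

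$$H^\tau(x)=x-S_{\tau\rho}\bigl(x-\tau A^T(Ax-b)\bigr), \tag{1.3}$$

where $S_t$ is soft thresholding at level $t$. This map is monotone when $\tau\|A\|^2\le2$.

Lower bounds on $d$ have since been studied under the name of minimal lifting. Ryu [5] showed that three monotone operators cannot be split with $d=n$ using resolvents and fixed linear combinations. Malitsky and Tam [6] obtained the sharp value $(k-1)n$ for $k$ operators when, in addition, each resolvent is called once. Morin et al. [7] admitted forward steps. Aragón-Artacho et al. [8] and Briceño-Arias [9] admitted linear operators.

These bounds rest on the linearity of the scheme. They do not cover spectral step lengths, line searches or hyperplane projections, all of which occur in [4]. Nor do they cover Newton steps or inner loops with a stopping test. One might hope that such devices could replace some of the unknowns.

In this paper, we show that they cannot, apart from a small correction for matrix-vector products. Put

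$$d^*=\max\{k-1,1\}\,n+p_1+\dots+p_l. \tag{1.4}$$

Theorem 3.3 states that an exact reformulation of (1.2) has $d\ge d^*-4lq$, where $q<\min\{n,p_1,\dots,p_l\}$ bounds the number of products with each $L_j$ and each $L_j^T$. There is no limit on the number of other calls, and these may use matrix step sizes and return higher derivatives. The scheme must be piecewise Lipschitz, or else continuous with a monotonicity or convergence property. The value $d^*$ is attained, so it is the exact answer when $l=0$.

In (1.1) the functions are known, and only $A$ is hidden. For piecewise Lipschitz schemes with $q\ge2$ products of each kind, the least dimension lies between $\min\{m,n\}-2q$ and $\min\{m+1,n\}$ (Theorem 4.1). For continuous monotone reformulations with locally bounded zeros it is $n-1$, even if $m=1$ and computation is unrestricted (Corollary 4.3). Within that class, (1.3) is one unknown away from optimal.

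The main proof shows that the data of a problem can be encoded by too few real numbers if a small equation has a zero. It is a real-variable analogue of compression arguments for oracles [10]. Dimension bounds for verifying an equilibrium, and the need to exclude space-filling curves, are familiar from the theory of message spaces in economics [11].

Section 2 sets up the model and the topological tools. Section 3 treats (1.2), and Section 4 treats (1.1) and its nuclear norm analogue. Unmarked norms are Euclidean or spectral, and $e_1$ is the first coordinate vector.

## 2. Preliminaries

Fix the dimensions in (1.2) and an integer $r\ge1$. The term $f$ may be absent if $k\ge1$. Let $\mathcal P$ be the class of instances in which $0<\|L_j\|<1$ and every function $\varphi\in\{f,g_i,h_j\}$ is $C^\infty$ with $\sup\|\nabla^2\varphi-I\|<1/2$. A lower bound for this small class holds for every larger one. Each instance has a unique minimizer $x$, characterized by

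$$\nabla f(x)+\sum_i\nabla g_i(x)+\sum_jL_j^Tu_j=0,\qquad u_j=\nabla h_j(L_jx). \tag{2.1}$$

There are three kinds of calls. The first two are *function calls*.

(a) A *gradient call* with argument $v$ returns the derivatives of $f$ of orders $0,\dots,r$ at $v$. Its *point* is $v$.

(b) A *proximal call* to $\varphi\in\{g_i,h_j\}$ has an argument $(v,\Gamma)$, with $\Gamma$ symmetric positive definite. Its *point* is the unique $y$ with $y+\Gamma\nabla\varphi(y)=v$. It returns $y$ and the derivatives of $\varphi$ at $y$ of orders at most $r$, except the gradient, which equals $\Gamma^{-1}(v-y)$.

(c) A *product* with argument $v$ returns $L_jv$ or $L_j^Tv$.

**Definition 2.1.** A *scheme with $d$ unknowns* is a sequence of rules, independent of the instance. On input $z\in\mathbb R^d$, rule $t$ receives $z$ and the earlier answers $a_1,\dots,a_{t-1}$. It either specifies call $t$, or stops and outputs $G(z)\in\mathbb R^d$ and $X(z)\in\mathbb R^n$. Every run must stop. The scheme is *exact* if, for every instance, $G$ has a zero and $X(z)$ is a minimizer whenever $G(z)=0$.

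A fixed-point map $T$ is covered by taking $G=I-T$. The working memory used within a run is not restricted. We regard rules as maps between Euclidean spaces by coding discrete choices as integers and padding with zeros.

**Definition 2.2.** A map is *piecewise Lipschitz* if its domain is a countable union of Borel sets on each of which it is Lipschitz. A scheme is *piecewise Lipschitz* if all its rules are. A scheme is *continuous* if its rules are continuous and it always makes the same number of calls, to the same oracles, in the same order.

Piecewise Lipschitz maps include locally Lipschitz maps and are closed under composition and Borel branching. They therefore include all terminating programs built from arithmetic operations, square roots and comparisons. The number of calls of a piecewise Lipschitz scheme need not be uniformly bounded.

For continuous schemes we need zeros that persist when the problem is allowed to depend on the unknown. Let $B\subset\mathbb R^D$ be a convex body, that is, a compact convex set with nonempty interior. Let $G:\mathbb R^d\times B\to\mathbb R^d$ be continuous.

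**Definition 2.3.** Let $K\subset\mathbb R^d$ be a closed ball. The map $G$ is *essential on $K\times B$* if, for every continuous $\vartheta:K\times B\to B$, some $(z,\theta)\in K\times B$ satisfies $G(z,\theta)=0$ and $\theta=\vartheta(z,\theta)$.

**Proposition 2.4.** *(i) If every $G(\cdot,\theta)$ is monotone and has a zero in $K$, then $G$ is essential on $K\times B$.*

*(ii) Suppose that the zeros of $G(\cdot,\theta_0)$ are bounded and that the iteration $z\leftarrow z-G(z,\theta_0)$ converges from every starting point. Then there is a ball $K$ such that $G$ is essential on $K\times B'$ for every sufficiently small convex body $B'\subset B$ containing $\theta_0$.*

*Proof.* (i) The zero set of a continuous monotone map on $\mathbb R^d$ is convex. Hence Kakutani's theorem applies to
$$(z,\theta)\mapsto\{z'\in K:G(z',\theta)=0\}\times\{\vartheta(z,\theta)\}.$$

(ii) Put $T=I-G(\cdot,\theta_0)$, and let $U$ be an open ball containing its fixed points. Every orbit eventually stays in $U$. By compactness, there is $M$ such that each point of $\overline U$ is mapped into $U$ by one of $T,\dots,T^M$. Thus the compact set $C=\bigcup_{i=0}^MT^i(\overline U)$ contains all orbits starting in $\overline U$. Let $\Omega$ be an open ball containing $C$. By compactness again, $T^\nu(\overline\Omega)\subset C$ for all large $\nu$, so $\deg(I-T^\nu,\Omega,0)=1$.

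We use the mod $p$ theorem [12, 13]: if $\nu$ is prime and the fixed points of $T^\nu$ in $\overline\Omega$ form a $T$-invariant subset of $\Omega$, then the degrees of $I-T$ and $I-T^\nu$ on $\Omega$ agree modulo $\nu$. Since all orbits converge, $T^\nu$ and $T$ have the same fixed points. Therefore $\deg(G(\cdot,\theta_0),\Omega,0)\ne0$.

Put $K=\overline\Omega$, and take $B'$ so small that $G\ne0$ on $\partial\Omega\times B'$. Let $\Pi$ be the projection onto $B'$, and let $U'$ be an open ball containing $B'$. For $s\in[0,1]$, the map

$$(z,\theta)\mapsto\Bigl(G\bigl(z,(1-s)\theta_0+s\Pi\theta\bigr),\ \theta-(1-s)\theta_0-s\vartheta(z,\Pi\theta)\Bigr)$$

has no zero on the boundary of $\Omega\times U'$. Its degree is nonzero at $s=0$. Hence it has a zero at $s=1$, and this zero has $\theta\in B'$. □

We use three facts about the covering dimension of compact metric spaces [14, Chapters III, IV and VI]. A compact subset of $\mathbb R^e$ has dimension at most $e$. A countable union of closed sets of dimension at most $e$ has dimension at most $e$. If $\dim Z<D$, every continuous map $Z\to\mathbb R^D$ is a uniform limit of continuous maps omitting any prescribed value.

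**Proposition 2.5.** *If $G$ is essential on $K\times B$, then its zero set $Z$ in $K\times B$ has $\dim Z\ge D$.*

*Proof.* Let $B$ contain the ball with center $\theta_0$ and radius $\delta>0$. If $\dim Z<D$, there is a continuous $\pi:Z\to\mathbb R^D\setminus\{\theta_0\}$ with $\|\pi(z,\theta)-\theta\|\le\delta$. The map $\vartheta=\theta_0+\theta-\pi$ sends $Z$ into $B$. Extend it to $K\times B$ by Tietze's theorem followed by projection onto $B$. Definition 2.3 then yields a point of $Z$ with $\pi=\theta_0$, a contradiction. □

## 3. Lower Bounds and Their Sharpness

In Lemmas 3.1 and 3.2 and Theorem 3.3, the scheme is exact on $\mathcal P$. Each run makes at most $q$ products with each $L_j$ and at most $q$ with each $L_j^T$, where $q<\min\{n,p_1,\dots,p_l\}$. If $l=0$, we take $q=0$.

For a given run, let $R_j\subset\mathbb R^n$ and $W_j\subset\mathbb R^{p_j}$ be the spans of the arguments of the products with $L_j$ and $L_j^T$, respectively. The first lemma says that a run ending with $G=0$ has seen every term of (2.1).

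**Lemma 3.1.** *Suppose that $G(z)=0$, and let $x=X(z)$.*

*(i) The vector $x$ is the point of a call to each $g_i$, and to $f$ if present. The vector $L_jx$ is the point of a call to $h_j$.*

*(ii) For every $j$, we have $x\in R_j$ and $u_j\in W_j$.*

*Proof.* A change of the instance within $\mathcal P$ that preserves all answers also preserves the run. By exactness, $x$ remains the minimizer.

(i) Suppose that $x$ is not the point of any call to $g_i$. Choose a smooth compactly supported $\chi$ that vanishes near the points of these calls and has $\nabla\chi(x)\ne0$. For small $\epsilon\ne0$, replacing $g_i$ by $g_i+\epsilon\chi$ stays in $\mathcal P$ and preserves all answers, but violates (2.1). The same argument applies to $f$. For $h_j$, choose $\chi$ with $L_j^T\nabla\chi(L_jx)\ne0$.

(ii) If $v\perp R_j$ and $w\perp W_j$, then replacing $L_j$ by $L_j+\epsilon wv^T$ preserves all answers. Both orthogonal complements are nonzero by the bound on $q$.

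If $x\notin R_j$, choose $w\ne0$ and $\langle v,x\rangle\ne0$. By (i), the vector $L_jx+\epsilon\langle v,x\rangle w$ is one of the finitely many points of the run for every small $\epsilon$. This is impossible, so $x\in R_j$.

If $u_j\notin W_j$, choose $v\ne0$ and $\langle w,u_j\rangle\ne0$. Then $L_jx$ is unchanged, while the left side of (2.1) changes by $\epsilon\langle w,u_j\rangle v$. This is again impossible. □

Let $\Psi_N$ be the space of functions $e^{-\|y\|^2}P(y)$, where $P$ is a polynomial of degree at most $(r+1)N$ in the appropriate number of variables. By Hermite interpolation, the derivatives of orders $0,\dots,r$ of an element of $\Psi_N$ can be prescribed arbitrarily at any $N$ distinct points.

Fix $N$ and a base instance in $\mathcal P$. Add an element of $\Psi_N$ to each function and a matrix to each $L_j$, and collect all coefficients of these perturbations in $\theta\in\mathbb R^D$. The perturbed instance lies in $\mathcal P$ for $\theta$ in an open set $\Theta\ni0$. Answers depend continuously on the argument and on $\theta$. Define

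$$Z=\{(z,\theta)\in\mathbb R^d\times\Theta:\ \text{the run makes at most }N\text{ calls and outputs }G=0\}.$$

The next lemma is the central step.

**Lemma 3.2.** *If $d<d^*-4lq$, then $Z$ is a finite union of sets $Z_\lambda$ with injective maps $E_\lambda:Z_\lambda\to\mathbb R^{D-1}$ having the following properties.*

*(i) If the scheme is piecewise Lipschitz, then $E_\lambda^{-1}$ is the restriction of a piecewise Lipschitz map.*

*(ii) If the scheme is continuous, then $E_\lambda$ is continuous and $Z_\lambda$ is a countable union of compact sets.*

*Proof.* We describe $(z,\theta)\in Z$ by a discrete label $\lambda$ and a list of real numbers, called its code. The decoder replays the run and then solves a linear system for $\theta$.

*Step 1: a code of length $d+D$.* A function call is *fresh* if its point differs from the points of all earlier calls to the same function. A product is *fresh* if its argument is outside the span of the earlier arguments of the same oracle. The answer to a call that is not fresh is a copy, or a computable linear combination, of earlier answers. We record nothing for it.

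For a fresh function call $t$, record the whole answer. Its length $\ell_t$ equals the number of partial derivatives of orders $0,\dots,r$. The argument and the answer determine the point and all these derivatives.

For a fresh product $a_t=L_jv$, let $W$ be the span of the arguments of the earlier products with $L_j^T$. The numbers $\langle w,a_t\rangle=\langle L_j^Tw,v\rangle$, $w\in W$, are already known. Thus $a_t$ is determined by
$$\ell_t=p_j-\dim W\ge p_j-q$$
suitable coordinates, which we record. Treat products with $L_j^T$ symmetrically, with $\ell_t\ge n-q$.

The arguments and answers impose linear equations on $\theta$. We claim that their rank is $\sum\ell_t$, summed over the fresh calls. For each function this follows from the interpolation property of $\Psi_N$. For each matrix, the homogeneous solutions are the matrices $M$ with $MR_j=0$ and $M^TW_j=0$. They form a space of dimension $(n-\dim R_j)(p_j-\dim W_j)$, and this number drops by exactly $\ell_t$ at each fresh product. The claim follows.

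Hence $D-\sum\ell_t$ suitable coordinates of $\theta$ determine the others. Record these coordinates and $z$. The total length is $d+D$.

*Step 2: shortening the code.* By Lemma 3.1(i), each function has a unique fresh call whose point is $x$ (or $L_jx$, for $h_j$). We refer to it as the *critical* call. We make three kinds of deletions.

(A) If $k\ge2$, the critical calls to $g_1,\dots,g_k$ have the same point. Delete this point from all their records except the earliest. This saves $(k-1)n$ numbers.

(B) Fix $j$. By Lemma 3.1(ii), there is a unique expansion $x=\sum\alpha_tv_t$ in the arguments of the fresh products with $L_j$. Add these at most $q$ coefficients to the code. The point $y_j$ of the critical call to $h_j$ satisfies

$$y_j=\sum_t\alpha_ta_t. \tag{3.1}$$

Take the latest among this critical call and the products with $\alpha_t\ne0$. Equation (3.1) determines its point, or its answer, from earlier answers, so the corresponding entries can be deleted. The net saving is at least $p_j-2q$.

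(C) If $k\le1$, expand each $u_j$ in the arguments of the fresh products with $L_j^T$. Add the coefficients $\beta_t$ to the code; there are at most $lq$ of them. Equation (2.1) becomes

$$\nabla f(x)+\sum_i\nabla g_i(x)+\sum_t\beta_ta_t=0. \tag{3.2}$$

Take the latest among the critical calls to $f$ and $g_1$, where present, and the products with $\beta_t\ne0$. Its term in (3.2) is determined by the earlier calls. For a call to $f$, delete the gradient. For a call to $g_1$, delete the point, which equals $v-\Gamma\nabla g_1(x)$. For a product, delete its record. The net saving is at least $n-2lq$.

These deletions concern distinct calls. Each deleted item is recovered from the added coefficients, the earlier calls and the argument of its own call. The decoder can therefore still replay the run in order. The total saving is at least $d^*-4lq>d$, so at most $D-1$ numbers remain. Pad them with zeros to obtain $E_\lambda(z,\theta)$.

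*Step 3: regularity.* The label records the sequence of oracles, the fresh and critical calls, the earlier point repeated by each other function call, and which coefficients vanish. For each linear system above it also records the first nonsingular minor of maximal size, in a fixed order. There are finitely many labels.

For a fixed label, decoding is a finite composition of rules of the scheme and of maps that are smooth on open sets. This proves (i).

For a continuous scheme, $Z$ is closed in $\mathbb R^d\times\Theta$, and all arguments and answers are continuous in $(z,\theta)$. The coefficients $\alpha_t,\beta_t$ are continuous once the fresh calls are fixed. Thus $E_\lambda$ is continuous. The label is determined by finitely many successive tests of whether a continuous function vanishes. Hence $Z_\lambda$ is locally closed in a Euclidean space, and so is a countable union of compact sets. This proves (ii). □

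We can now prove the main result.

**Theorem 3.3.** *Consider a scheme with $d$ unknowns that is exact on $\mathcal P$ and makes at most $q<\min\{n,p_1,\dots,p_l\}$ products with each $L_j$ and each $L_j^T$. Assume one of the following.*

*(a) The scheme is piecewise Lipschitz.*

*(b) The scheme is continuous, and $G$ is monotone for every instance.*

*(c) The scheme is continuous, and for at least one instance in $\mathcal P$ the zeros of $G$ are bounded and $z\leftarrow z-G(z)$ converges from every starting point.*

*Then*

$$d\ \ge\ \max\{k-1,1\}\,n+\sum_{j=1}^lp_j-4lq. \tag{3.3}$$

*Proof.* Suppose that (3.3) fails.

(a) We construct a random instance. Let each function be $\frac12\|\cdot\|^2+\sum_{N\ge1}\psi_N$, where $\psi_N$ is uniform in a ball of $\Psi_N$ about zero. Take this ball so small that $\|\nabla^2\psi_N\|\le2^{-N-2}$ and all derivatives of orders at most $N$ are bounded by $2^{-N}$. Let $L_j$ be uniform in $\{0<\|L\|<1\}$. All choices are independent, and the instance belongs to $\mathcal P$.

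Let $\mathcal E_N$ be the event that $G$ has a zero whose run makes at most $N$ calls. It is the projection of a Borel set, hence measurable for the completed measure. Condition on all perturbations $\psi_{N'}$ with $N'\ne N$. The remaining parameter $\theta$ has a density on $\mathbb R^D$. By Lemma 3.2(i), the values of $\theta$ for which $\mathcal E_N$ occurs lie in countably many Lipschitz images of subsets of $\mathbb R^{D-1}$. They form a null set.

Thus every $\mathcal E_N$ has probability zero. Almost surely $G$ has no zero, contrary to exactness.

(b), (c) Let $N$ be the number of calls. In case (b), take any base instance. The sets
$$\{\theta\in\Theta:G(\cdot,\theta)\text{ has a zero of norm at most }i\},\qquad i=1,2,\dots,$$
are closed in $\Theta$ and cover it. By Baire's theorem one of them contains a ball, and Proposition 2.4(i) applies. In case (c), take the given instance as the base and apply Proposition 2.4(ii).

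In both cases $G$ is essential on some $K\times B$ with $B\subset\Theta$. By Proposition 2.5, the compact set $Z\cap(K\times B)$ has dimension at least $D$. By Lemma 3.2(ii), it is a countable union of compact sets that embed in $\mathbb R^{D-1}$. Its dimension is therefore at most $D-1$, a contradiction. □

*Remark 3.4.* (i) Gradients of convex functions are maximally monotone. Thus Theorem 3.3 with $l=0$ contains the lower bounds of [5, 6] on $\mathbb R^n$.

(ii) Let $l=0$, and suppose that a method chooses, randomly or cyclically, among maps $T_1,\dots,T_M$ evaluated by piecewise Lipschitz schemes. Suppose also that common fixed points exist and that such a scheme recovers the minimizer from each of them. Applying the theorem to $G(z)=\sum_i\|z-T_iz\|\,e_1$ gives $d\ge(k-1)n$. Hence, for methods of this kind, a table of the size kept by Point-SAGA [15] is unavoidable up to $O(n)$ entries.

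(iii) The theorem concerns exact equations. It does not apply to methods that approach the minimizer only as a step or penalty parameter tends to a limit.

We next show that $d^*$ unknowns suffice. The construction combines known splittings [8, 16, 17] and is included for completeness. Add zero functions if necessary so that $k\ge2$, and put $\kappa=k-1$. Stack the $L_j$ into $L$, and let $h$ be the separable sum of the $h_j$.

*Algorithm 3.5 (evaluation of a residual with $d^*$ unknowns).* The input is $z=(z_2,\dots,z_k,w)$, and $\gamma>0$ is fixed.

*Step 1.* Compute $x_1=\operatorname{prox}_{(\gamma/\kappa)g_1}(\kappa^{-1}\sum_iz_i)$ and, by Moreau's identity, $u=\operatorname{prox}_{\gamma h^*}(w+\gamma Lx_1)$. Put $c=\nabla f(x_1)+L^Tu$.

*Step 2.* For $i\ge2$, compute $x_i=\operatorname{prox}_{\gamma g_i}(2x_1-z_i-\gamma c/\kappa)$ and $G_i=x_1-x_i$.

*Step 3.* Put $e=\kappa^{-1}\sum_iG_i$ and $G_w=w-u+\gamma Le$. Output $G=(G_2,\dots,G_k,G_w)$ and $X=x_1$.

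**Proposition 3.6.** *If $\gamma(2+2\sqrt l)\le1$, then Algorithm 3.5 is exact on $\mathcal P$ and*

$$\langle G(z)-G(z'),z-z'\rangle\ge\tfrac34\|G(z)-G(z')\|^2. \tag{3.4}$$

*In particular, for $l=0$ the least dimension under each of (a), (b), (c) in Theorem 3.3 is $\max\{k-1,1\}n$.*

*Proof.* The proximal steps say that

$$\gamma\nabla g_1(x_1)=\sum_{i\ge2}(z_i-x_1),\qquad \gamma\nabla g_i(x_i)=2x_1-z_i-x_i-\frac{\gamma c}{\kappa},\qquad \gamma\nabla h^*(u)=w+\gamma Lx_1-u. \tag{3.5}$$

If $G=0$, then $x_i=x_1$ and $u=w$, and (3.5) gives (2.1). Conversely, the minimizer $x$ gives the zero $w=\nabla h(Lx)$, $z_i=x-\gamma\nabla g_i(x)-\gamma c/\kappa$, where $c=\nabla f(x)+L^Tw$.

Let $\Delta$ denote differences between two runs. Adding the monotonicity inequalities for the gradients in (3.5) yields

$$0\le\langle\Delta z,\Delta G\rangle-\|\Delta G\|^2+\gamma\langle L\Delta e,\Delta G_w\rangle+\gamma\langle\Delta\nabla f(x_1),\Delta e-\Delta x_1\rangle.$$

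We have $\|\Delta e\|^2\le\sum_i\|\Delta G_i\|^2$ and $\|L\|\le\sqrt l$, so the third term is at most $\gamma\sqrt l\,\|\Delta G\|^2/2$. Since $\nabla f$ is $\frac12$-cocoercive, the fourth is at most $\gamma\|\Delta G\|^2/2$. This proves (3.4).

Consequently $G$ is monotone and $I-G$ is averaged, so its iterates converge. For $l=0$ the rules are linear and the zero is unique by (3.5). Hence (a), (b) and (c) all hold. □

The next result shows that the extra hypotheses in (b) and (c) cannot simply be dropped.

**Proposition 3.7.** *There is a continuous exact scheme on $\mathcal P$ with $d=1$ for which $z\leftarrow z-G(z)$ converges from every starting point, for every instance.*

*Proof.* Let $G^0,X^0$ be given by Algorithm 3.5. By (3.4), $G^0$ is 2-Lipschitz. The unit cube of $\mathbb R^{d^*}$ is the image of a Hölder curve of exponent $1/d^*$ [18]. Join translates of this curve by segments and slow down the parameter. This gives a curve $\zeta:\mathbb R\to\mathbb R^{d^*}$ that visits every point at arbitrarily large times and satisfies $\|\zeta(s)-\zeta(t)\|\le|s-t|^{1/d^*}$ for $|s-t|\le1$. Put

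$$G(t)=-\min\bigl\{1,\ (\|G^0(\zeta(t))\|/2)^{d^*}\bigr\},\qquad X(t)=X^0(\zeta(t)).$$

This scheme is continuous and exact, and it has arbitrarily large zeros. If $t^*\ge t$ is a zero, then $t\le t-G(t)\le t^*$. The iterates thus increase to a limit, which is a zero by continuity. □

## 4. Applications to Compressed Sensing and Matrix Recovery

We return to (1.1), with $b\ne0$ and $\rho>0$ fixed and known. A scheme now calls only products with $A$ and $A^T$, and exactness is required for all $A\in\mathbb R^{m\times n}$.

**Theorem 4.1.** *An exact piecewise Lipschitz scheme for (1.1), with at most $q$ products with each of $A$ and $A^T$, has $d\ge\min\{m,n\}-2q$. For $q=2$, there is such a scheme with $d=\min\{m+1,n\}$.*

*Proof.* Put $s=\min\{m,n\}$. We may assume $2q<s$. Let the first $s$ columns of $A_0$ be mutually orthogonal, each having inner product greater than $\rho$ with $b$, and let the other columns vanish. The solution for $A_0$ is unique, and its first $s$ coordinates are positive. All solutions satisfy $\|x\|_1\le\|b\|^2/(2\rho)$, whatever the matrix. By compactness, these $s$ coordinates remain positive in every solution for every $A$ in a neighborhood $\Theta$ of $A_0$. With $y=b-Ax$, optimality gives

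$$\langle Ax,b-Ax\rangle=\rho\|x\|_1,\qquad (A^Ty)_i=\rho\quad(i\le s). \tag{4.1}$$

Consider a run with $A\in\Theta$, $G=0$ and $X=x$, and let $R,W$ be the spans of its arguments. As in Lemma 3.1, $x$ remains optimal for $A+\epsilon wv^T$ whenever $v\perp R$ and $w\perp W$.

If $x\notin R$, take $w\ne0$ and $\langle v,x\rangle\ne0$. The left side of the first identity in (4.1) becomes a nonconstant quadratic in $\epsilon$. Hence $x\in R$. If $y\notin W$, take $\langle w,y\rangle\ne0$ and a nonzero $v\perp R$ supported on the first $s$ coordinates. Then the second identity fails. Hence $y\in W$.

Use the code from Step 1 of Lemma 3.2, with $D=mn$. Add the coefficients $\beta_t$ of $y$ in the arguments of the fresh products with $A^T$. The first $s$ coordinates of $\sum\beta_ta_t$ equal $\rho$. For the latest $t$ with $\beta_t\ne0$, it therefore suffices to record $n-s$ coordinates of $a_t$, instead of $\ell_t\ge n-q$. The net saving is at least $s-2q$. If $d<s-2q$, then $\Theta$ is covered by countably many Lipschitz images of subsets of $\mathbb R^{D-1}$, which is impossible.

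For the upper bound, (1.3) gives $d=n$. To obtain $d=m+1$, we use the representation underlying the linearized Bregman method [19]. Put
$$X(w,t)=S_{|t|}(A^Tw),\qquad G(w,t)=\|H^1(X(w,t))\|\,e_1.$$
Every zero gives a solution. Conversely, let $\bar x$ be a solution, and minimize $\frac12\|x\|^2$ subject to $Ax=A\bar x$ and $\|x\|_1\le\|\bar x\|_1$. The minimizer $x$ solves (1.1). Since the constraints are polyhedral, there are multipliers $w$ and $t\ge0$ with $0\in x-A^Tw+t\,\partial\|x\|_1$. Thus $x=X(w,t)$. □

When $m\ll n$, the last equation is much smaller than (1.3), but it comes with no guarantee that it can be solved by iteration. We now show that the usual guarantees force a large dimension, regardless of how the equation is evaluated.

A *stable reformulation* is a pair of continuous maps $G(z,A)\in\mathbb R^d$ and $X(z,A)\in\mathbb R^n$ such that $X(z,A)$ is a solution whenever $G(z,A)=0$, and one of the following holds.

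(S1) Every $G(\cdot,A)$ is monotone and has a zero, and these zeros can be chosen locally bounded in $A$.

(S2) For every $A$, the zeros of $G(\cdot,A)$ are bounded and $z\leftarrow z-G(z,A)$ converges from every starting point.

**Theorem 4.2.** *Replace $\|\cdot\|_1$ in (1.1) by any norm whose unit ball has a proper exposed face of dimension $c$. For every $m\ge1$, a stable reformulation has $d\ge c$.*

*Proof.* By an orthogonal transformation and scaling, assume $b=2e_1$ and $\rho=1$. Let the face be the subset of the unit ball on which $\langle a,x\rangle=1$, where $a$ has dual norm one. Let $V$ be its direction space, so that $V\perp a$. The face contains a ball of $\hat x+V$ with center $\hat x$ and some radius $r_0>0$.

For $\theta\in V$, put $A_\theta=e_1(a+\theta)^T$. By Proposition 2.4, there is a ball $K$ such that $G$ is essential on $K\times\{\theta\in V:\|\theta\|\le\delta\}$ for all small $\delta$.

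Let $\mu$ be the dual norm of $a+\theta$. For small $\theta$, every solution for $A_\theta$ has the form $\mu^{-1}(2-\mu^{-1})\bar x$, where $\bar x$ maximizes $\langle a+\theta,\cdot\rangle$ on the unit ball. Compare $\bar x$ with $\hat x+r_0\theta/\|\theta\|$ and use $\langle a,\bar x\rangle\le1$. This gives

$$\langle\theta,\bar x-\hat x\rangle\ge r_0\|\theta\|. \tag{4.2}$$

Suppose that $d<c$. A smooth map $\mathbb R^d\to V$ has a null image. By smooth approximation and a small translation, we obtain a continuous $\xi:K\to V\setminus\{0\}$ within $r_0/2$ of the orthogonal projection of $X(z,A_0)-\hat x$ onto $V$. By Definition 2.3, there is a zero $(z,\theta)$ with $\theta=-\delta\xi(z)/\|\xi(z)\|$. At this zero,
$$\langle\theta,X(z,A_0)-\hat x\rangle\le\delta r_0/2.$$
Let $\bar x$ correspond to the solution $X(z,A_\theta)$. As $\delta\to0$, we have $\mu\to1$ and, by uniform continuity, $\|\bar x-X(z,A_0)\|\to0$. This contradicts (4.2). □

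**Corollary 4.3.** *For all $m\ge1$ and $n\ge2$, the least dimension of a stable reformulation of (1.1) is $n-1$, under either (S1) or (S2). For nuclear norm regularization of $N\times N$ matrices, it is at least $N(N+1)/2-1$.*

*Proof.* The probability simplex is an exposed face of the $\ell_1$ ball. The positive semidefinite matrices of trace one form an exposed face of the nuclear norm ball. Theorem 4.2 gives both lower bounds.

To attain $n-1$, write $A=(A',a)$ and minimize (1.1) over the last coordinate. For $z\in\mathbb R^{n-1}$, the minimizing value is $t=S_\rho(a^T(b-A'z))/\|a\|^2$, with $t=0$ if $a=0$. It is continuous in $(z,A)$, since it vanishes near every point with $a=0$. The function

$$\phi(z)=\min_t\ \tfrac12\|A'z+at-b\|^2+\rho|t|$$

is a Moreau envelope evaluated at $b-A'z$. Hence it is convex, and its gradient $A'^T(A'z+at-b)$ is $\|A\|^2$-Lipschitz. With $\tau=1/(1+\|A\|^2)$, put
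$$G=z-S_{\tau\rho}(z-\tau\nabla\phi(z)),\qquad X=(z,t).$$
The map $I-G$ is averaged. The zeros of $G$ correspond to the solutions of (1.1), which are uniformly bounded. Thus (S1) and (S2) both hold. □

Our last result shows that the obstruction persists for approximate equations. Let $b=2e_1$, $\rho=1$ and $A_\theta=e_1(\mathbf 1+\theta)^T$, where $\theta\in[0,1/4]^n$.

**Theorem 4.4.** *Let $G(z,\theta)$ and $X(z,\theta)$ be continuous, and let every $G(\cdot,\theta)$ be monotone with a zero in a fixed ball $K\subset\mathbb R^d$. Suppose that $\|X(z,\theta)-X(z,0)\|_1\le C\|\theta\|_\infty$ on $K$, where $C\ge1$, and that $\sigma=1-(d+1)/n>0$. Then, at some zero $(z,\theta)$, the objective error of $X(z,\theta)$ in (1.1) with $A=A_\theta$ is at least $\sigma^2/(32C)$.*

*Proof.* Put $\delta=\sigma/(4C)$ and fix $\eta>0$. Choose a smooth $\xi:\mathbb R^d\to\mathbb R^n$ with $\bigl|\xi_i(z)-|X_i(z,0)|\bigr|<\eta$ on $K$. The differences among any $d+2$ coordinates of $\xi$ define a smooth map $\mathbb R^d\to\mathbb R^{d+1}$, whose image is null. After adding a small generic constant vector, no $d+2$ coordinates of $\xi$ are ever equal.

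By compactness, there is $\eta'\in(0,\eta)$ such that
$$J(z)=\{i:\xi_i(z)<\min_j\xi_j(z)+\eta'\}$$
has at most $d+1$ elements for every $z\in K$. Proposition 2.4(i) provides a zero $(z,\theta)$ with

$$\theta_i=\delta\max\Bigl\{0,\ 1-\frac{\xi_i(z)-\min_j\xi_j(z)}{\eta'}\Bigr\}.$$

Write $J=J(z)$, $x=X(z,\theta)$ and $x^0=X(z,0)$. For $i\in J$, we have $|x_i^0|\le\|x^0\|_1/n+3\eta$. Therefore $\sum_{i\notin J}|x_i^0|-\sigma\|x^0\|_1\ge-3n\eta$. The left side is a 1-Lipschitz function of $x^0$ in the $\ell_1$ norm, so

$$\sum_{i\notin J}|x_i|\ge\sigma\|x\|_1-\frac\sigma4-3n\eta. \tag{4.3}$$

Put $a=\mathbf 1+\theta$ and $y=1/(1+\delta)=1/\max_ia_i$. The optimal value is $2y-y^2/2$, and the objective error of $x$ equals

$$\tfrac12\bigl(2-y-\langle a,x\rangle\bigr)^2+\sum_i\bigl(|x_i|-ya_ix_i\bigr).$$

Every term is nonnegative. If the error is at least $1/32$, we are done. Otherwise $\langle a,x\rangle>3/4$, and hence $\|x\|_1>1/2$. For $i\notin J$, we have $a_i=1$ and $1-y\ge2\delta/3$. By (4.3), the error is then at least
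$$\frac{2\delta}{3}\Bigl(\frac\sigma4-3n\eta\Bigr).$$
This tends to $\sigma^2/(24C)$ as $\eta\to0$, so a small $\eta$ gives the claim. □

*Remark 4.5.* Under the hypotheses of Theorem 4.4, an equation with at most $n/2-1$ unknowns can guarantee accuracy $\varepsilon$ only if $C\ge1/(128\varepsilon)$. It must become stiff as the accuracy improves, as a penalty method does. We have not determined whether a monotone equation for (1.1) with $O(m)$ unknowns and $O(1)$ products exists when its zeros are not required to be locally bounded in $A$.
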